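# A Short Proof of the PAC-Bayesian Regret Bound for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Seldin, Auer, Laviolette, Shawe-Taylor, and Ortner (2011) bounded the per-round regret of smoothed exponential policies in stochastic contextual bandits by a function of the mutual information $I_\rho(S;A)$ between states and actions. We prove their bound from first principles in about a page. The proof checks one inequality at the four corners of the unit square, counts histograms, and applies Markov's and Jensen's inequalities. It needs no Bernstein inequality, variance bound, or entropy estimate for multinomial coefficients. It also gives a smaller constant and removes the side condition from the square-root bound. A three-armed example shows that the new complexity term is sharp, and that two details of the printed statement must be corrected.

## 1 Introduction

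In a contextual bandit problem the learner sees one of $N$ states, picks one of $K$ actions, and is told the reward of that action alone. There are $K^N$ ways of assigning actions to states, so a uniform analysis pays a complexity of $N\ln K$. The main theorem of Seldin et al. (2011) replaces this by $NI_\rho(S;A)+K\ln(NK)$, where $\rho$ is the policy that the learner selects. A policy that makes little use of the state is therefore cheap to learn.

The original proof joins two lines of work. The first is the PAC-Bayes-Bernstein inequality for martingales (Seldin et al., 2012a,b), applied with a bound on the variance of importance weighted rewards. The second is the combinatorial prior of Seldin and Tishby (2010), whose divergence from a policy is bounded through entropy calculations. The survey of Flynn et al. (2023) also presents the result through Bernstein's inequality, and we know of no proof by a different route.

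Our argument rests on two observations. First, convexity bounds the exponential moment of the empirical regret directly by the expected regret, so there is no need to center the rewards or compute their variance. Second, $NI_\rho(S;A)$ is exactly the divergence of $\rho$ from a product distribution with identical factors. All such distributions are bounded pointwise by one fixed function, so no divergence has to be estimated.

Section 2 fixes the notation. Section 3 states the regret bound, reduces it to a theorem about arbitrary policies, and compares the argument with earlier work. Section 4 gives the example, on which no upper bound depends. Section 5 completes the proof, and Section 6 concludes.

## 2 Definitions

Let $\mathcal S$ be a set of $N$ states and $\mathcal A$ a set of $K\ge2$ actions. (With one action there is no regret.) In round $\tau$ the learner chooses a policy $\pi_\tau(a|s)$, which may depend on the past. A state $S_\tau$ is drawn from a fixed distribution $p$, independently of the past. The learner plays $A_\tau\sim\pi_\tau(\cdot|S_\tau)$ and receives a reward $R_\tau\in[0,1]$ with conditional mean $R(A_\tau,S_\tau)$. We write $\mathbb E_\tau$ for expectation given $\pi_\tau$ and the first $\tau-1$ rounds.

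Throughout, $t\ge1$, $\delta\in(0,1)$, and $\varepsilon_t>0$ are fixed, and we assume that

$$\pi_\tau(a|s)\ge\varepsilon_t\qquad\text{for all } a,\ s,\text{ and }\tau\le t.$$

A hypothesis is a map $h:\mathcal S\to\mathcal A$, and its expected reward is $R(h)=\sum_sp(s)R(h(s),s)$. Let $h^*$ choose a best action in each state. The regret of $h$ is $\Delta(h)=R(h^*)-R(h)\in[0,1]$. The importance weighted reward

$$X_\tau(h)=\frac{R_\tau\,\mathbb I_{\{A_\tau=h(S_\tau)\}}}{\pi_\tau(A_\tau|S_\tau)}$$

lies in $[0,1/\varepsilon_t]$ and satisfies $\mathbb E_\tau X_\tau(h)=R(h)$.

Let $\hat p_t(s)$ be the fraction of the first $t$ rounds in which the state was $s$. Let $\hat R_t(a,s)$ be the average of $R_\tau\mathbb I_{\{A_\tau=a\}}/\pi_\tau(a|s)$ over those rounds, or zero if there are none. Put $\hat\Delta_t(a,s)=\hat R_t(h^*(s),s)-\hat R_t(a,s)$. The empirical regret of $h$ is

$$\hat\Delta_t(h)=\frac1t\sum_{\tau=1}^t\bigl(X_\tau(h^*)-X_\tau(h)\bigr)=\sum_s\hat p_t(s)\,\hat\Delta_t(h(s),s).$$

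A policy $\rho(a|s)$ has the marginal $\bar\rho(a)=\frac1N\sum_s\rho(a|s)$. Each of the two induces a distribution over hypotheses:

$$\rho(h)=\prod_s\rho(h(s)|s),\qquad\bar\rho(h)=\prod_s\bar\rho(h(s)).$$

We write $\mathbb E_\rho$ for the average over $h\sim\rho$, and set $\Delta(\rho)=\mathbb E_\rho\Delta(h)$ and $\hat\Delta_t(\rho)=\mathbb E_\rho\hat\Delta_t(h)$. The mutual information $I_\rho=I_\rho(S;A)\in[0,\ln K]$ is taken under the uniform distribution over states, so that

$$NI_\rho=\sum_{s,a}\rho(a|s)\ln\frac{\rho(a|s)}{\bar\rho(a)}=\mathbb E_\rho\ln\frac{\rho(h)}{\bar\rho(h)}.\tag{1}$$

Finally, the normalized complexity of $\rho$ is

$$x_m(\rho)=\frac{NI_\rho+K(\ln N+\ln K)+\ln\frac{2m}{\delta}}{t\varepsilon_t}.$$

The proof uses $m=1$. Other values serve only to match the original statement.

## 3 Main Results

Given a distribution $\rho_t(a)$ over actions, a rate $\gamma_t>0$, and $\varepsilon_{t+1}\in[0,1/K]$, define the exponential policy and its smoothed version by

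$$\rho_t^{exp}(a|s)=\frac{\rho_t(a)e^{\gamma_t\hat R_t(a,s)}}{\sum_b\rho_t(b)e^{\gamma_t\hat R_t(b,s)}},\qquad\tilde\rho_t^{exp}(a|s)=(1-K\varepsilon_{t+1})\rho_t^{exp}(a|s)+\varepsilon_{t+1}.\tag{2}$$

Both $\rho_t$ and $\gamma_t$ may depend on the data.

**Theorem 1.** *With probability greater than $1-\delta$ the following holds simultaneously for all policies (2), all $0<\epsilon\le\min_a\rho_t(a)$, all $c>1$, and all $m\ge1$. Writing $x=x_m(\rho_t^{exp})$,*

$$\Delta(\tilde\rho_t^{exp})\le(1+c)\sqrt{2(e-2)\,x}+\frac{\ln\frac1\epsilon}{\gamma_t}+K\varepsilon_{t+1}.\tag{3}$$

*If $x\ge4/9$, then also*

$$\Delta(\tilde\rho_t^{exp})\le2x+\frac{\ln\frac1\epsilon}{\gamma_t}+K\varepsilon_{t+1}.\tag{4}$$

Both bounds come from one inequality for arbitrary policies, which we prove in Section 5. Let $y_+=\max\{y,0\}$, and define the nondecreasing function

$$\phi(x)=\begin{cases}2\sqrt x-x,&0\le x\le1,\\1,&x>1.\end{cases}$$

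**Theorem 2.** *With probability greater than $1-\delta$, every policy $\rho$ satisfies*

$$\Delta(\rho)\le\hat\Delta_t(\rho)_++\phi\bigl(x_1(\rho)\bigr).$$

*Proof of Theorem 1.* In each state $s$, Jensen's inequality gives

$$\exp\Bigl(\gamma_t\sum_a\rho_t^{exp}(a|s)\hat\Delta_t(a,s)\Bigr)\le\sum_a\rho_t^{exp}(a|s)e^{\gamma_t\hat\Delta_t(a,s)}=\frac{e^{\gamma_t\hat R_t(h^*(s),s)}}{\sum_b\rho_t(b)e^{\gamma_t\hat R_t(b,s)}}\le\frac1\epsilon.$$

Taking logarithms and averaging over $\hat p_t$ yields $\hat\Delta_t(\rho_t^{exp})\le\ln(1/\epsilon)/\gamma_t$. Smoothing switches to a uniformly random action with probability $K\varepsilon_{t+1}$, so it adds at most $K\varepsilon_{t+1}$ to the regret. By Theorem 2 and $x_1\le x_m$,

$$\Delta(\tilde\rho_t^{exp})\le\phi(x)+\frac{\ln\frac1\epsilon}{\gamma_t}+K\varepsilon_{t+1}.$$

Now (3) follows from $\phi(x)\le2\sqrt x$ and $2(e-2)>1$, and (4) follows because $\phi(x)\le2x$ for $x\ge4/9$. ∎

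**Comments on Theorem 1.** Theorem 1 of Seldin et al. (2011) takes $\epsilon$ from a decreasing sequence of lower bounds on $\rho_t(a)$, and takes

$$m=m_t=\ln\sqrt{\frac{(e-2)t}{\ln(2/\delta)}}\Big/\ln c.$$

It asserts (3) when $x\le2(e-2)/c^2$, and (4) otherwise. We obtain (3) with no condition on $x$, and the proof replaces its constant, which exceeds $2.39$, by $2$.

The printed statement needs two corrections. Both agree with the journal version of the inequality from which it was derived (Seldin et al., 2012b, Theorem 8).

1. *The number $m_t$ must be at least one.* It counts the points of a grid, and the journal version uses $\lceil m_t\rceil+1$. Without rounding, the statement can fail (Section 4). Theorem 1 allows every $m\ge1$, rounded or not.

2. *The factor $c$ should not appear in the case distinction.* Removing it, as the journal version does, gives the threshold $2(e-2)>4/9$, and Theorem 1 then yields both cases for every $c>1$. With the printed threshold, Theorem 1 yields both cases for $c\le c_0=3\sqrt{(e-2)/2}\approx1.798$. For every $c>c_0$ the printed second case is false (Section 4).

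We thus prove the corrected theorem in full. For $m_t\ge1$ we also prove the printed theorem for exactly those $c$ for which it is true.

**Comparison with earlier proofs.** Once its cited ingredients are written out, the original proof contains four steps that are absent or much shorter here.

- Bernstein's moment inequality for martingales and the bound on cumulative variances are replaced by Lemma 1 below.
- A geometric grid approximates the optimal Bernstein parameter, with a separate argument when that parameter is inadmissible. We round $NI_\rho$ to a whole number of bits. No approximation factor arises, and one formula gives both cases.
- An entropy bound on the prior, and its conversion into a bound by mutual information, are replaced by identity (1) and the symmetry observation (5).
- The empirical regret of the exponential policy is bounded in one line above. Seldin et al. (2012a) prove the corresponding estimate by solving a multivariate maximization problem.

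The individual devices have precedents. Markov's inequality followed by a change of measure is the usual PAC-Bayesian scheme (see Seldin et al., 2012b). Bounding a convex function at extreme points goes back to Hoeffding (1963), and appears in PAC-Bayesian form in Maurer (2004) and Catoni (2007). Our weights on hypotheses are essentially the prior of Seldin and Tishby (2010), and (5) is standard in the method of types (Cover and Thomas, 1991). The split of the regret into three terms is that of Seldin et al. (2011).

Discretizing the complexity instead of the parameter is an idea of Rodríguez-Gálvez et al. (2024). Gouverneur et al. (2025) applied it to bandits, and theirs is the closest later work. They retain Bernstein's inequality and the variance bound, and their results concern the divergence from a fixed prior. Futami and Fujisawa (2026) also analyze smoothed exponential policies. They bound expected regret without contexts, under a gap assumption, and through a different mutual information.

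## 4 An Example

Take $N=1$ and $K=3$, so that $I_\rho=0$ and hypotheses are actions. Fix $\theta\in(0,1)$ and $\xi>\theta^2$. Let the rewards be Bernoulli with means $1$, $(1-\theta)^2$, and $0$. The second action then has regret $2\theta-\theta^2=\phi(\theta^2)$. In every round play the actions with probabilities $\varepsilon$, $\varepsilon$, and $1-2\varepsilon$, where $\varepsilon\le1/3$. Let $\rho_t$ be uniform, and set

$$\varepsilon_t=\varepsilon_{t+1}=\varepsilon,\qquad\epsilon=\tfrac13,\qquad\gamma_t=t^2,\qquad\delta=e^{-t\varepsilon\xi}.$$

We use the Cramér-Chernoff theorem (Chernoff, 1952): if $Y_1,Y_2,\dots$ are i.i.d., take finitely many values, have negative mean, and are positive with positive probability, then

$$\mathbb P(Y_1+\dots+Y_t>0)^{1/t}\to\min_{z>0}\mathbb Ez^{Y_1}.$$

The variables $Y_\tau=\varepsilon(X_\tau(2)-X_\tau(1))$ equal $1$ with probability $\varepsilon(1-\theta)^2$, equal $-1$ with probability $\varepsilon$, and vanish otherwise. The minimum is attained at $z=1/(1-\theta)$ and equals $1-\varepsilon\theta^2$, which exceeds $e^{-\varepsilon\xi}$ for small $\varepsilon$. For such $\varepsilon$ and all large $t$, the event $E_t=\{Y_1+\dots+Y_t>0\}$ therefore has probability greater than $\delta$.

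On $E_t$ the second action leads both others in empirical reward by at least $1/t$, so $\rho_t^{exp}$ gives it probability at least $1-2e^{-t}$. Hence on $E_t$, as $t\to\infty$,

$$\Delta(\rho_t^{exp})\ge\phi(\theta^2)-o(1),\qquad\Delta(\tilde\rho_t^{exp})\ge\phi(\theta^2)-3\varepsilon-o(1).$$

**Sharpness.** Here $x_1\to\xi$ and $\hat\Delta_t(\rho_t^{exp})\le(\ln3)/t^2$, while $\theta^2$ may be arbitrarily close to $\xi$. So $\phi$ cannot be replaced in Theorem 2 by a continuous function that is smaller at some point of $(0,1)$.

**The printed threshold.** Let $c>c_0$ and choose $\xi$ with $2(e-2)/c^2<\xi<4/9$. Then $\phi(\xi)>2\xi$, so we can choose $\theta$, and then a small $\varepsilon$, with $\phi(\theta^2)>2\xi+6\varepsilon$. The number $m_t$ converges to $\ln\sqrt{(e-2)/(\varepsilon\xi)}/\ln c$, which exceeds one for small $\varepsilon$. Thus $x_{m_t}\to\xi$, and for large $t$ the printed statement asserts (4). The right side of (4) tends to $2\xi+3\varepsilon$, so (4) fails on $E_t$.

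**The printed grid size.** Choose $\varepsilon$ small enough that also $\phi(\theta^2)>6\varepsilon$ and $\varepsilon\xi<e-2$. For each large $t$ there is a $c>1$ with $m_t=\delta/54$, which makes $x_{m_t}=0$. The printed statement then asserts (3) with right side $(\ln3)/t^2+3\varepsilon$, and this fails on $E_t$.

## 5 Proof of Theorem 2

For $\theta\in(0,1)$ put $z=1/(1-\theta)$ and

$$F_\theta(h)=t\varepsilon_t\Bigl[(z-1)\bigl(\Delta(h)-\theta\bigr)-\hat\Delta_t(h)\ln z\Bigr].$$

**Lemma 1.** *For every $h$ and every $\theta\in(0,1)$ we have $\mathbb Ee^{F_\theta(h)}\le1$.*

*Proof.* For $u,v\in[0,1]$,

$$z^{u-v}\le1+(z-1)(u-v/z).$$

Indeed, the left side is convex in $(u,v)$ and the right side is affine, so it suffices to check the corners. Equality holds at $(0,0)$, $(1,0)$, and $(0,1)$, and at $(1,1)$ the claim is $1\le1+(z-1)\theta$.

Substitute $u_\tau=\varepsilon_tX_\tau(h)$ and $v_\tau=\varepsilon_tX_\tau(h^*)$. Since $R(h)-R(h^*)/z=\theta R(h^*)-\Delta(h)\le\theta-\Delta(h)$, we get

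$$\mathbb E_\tau z^{u_\tau-v_\tau}\le1+\varepsilon_t(z-1)\bigl(\theta-\Delta(h)\bigr)\le e^{\varepsilon_t(z-1)(\theta-\Delta(h))}.$$

The product of the factors $z^{u_\tau-v_\tau}$ over $\tau\le t$ is $z^{-t\varepsilon_t\hat\Delta_t(h)}$. Taking conditional expectations for $\tau=t,\dots,1$ bounds its mean by $e^{t\varepsilon_t(z-1)(\theta-\Delta(h))}$, as required. ∎

*Proof of Theorem 2.* Let $C(h)$ be the class of hypotheses that use each action in as many states as $h$ does. A class is determined by $K-1$ counts, so there are at most $(N+1)^{K-1}\le(NK)^{K-1}$ classes. For any policy, the probability distribution $\bar\rho(h)$ is constant on each class. Therefore

$$\bar\rho(h)\le\frac1{|C(h)|},\qquad\sum_h\frac1{|C(h)|}\le(NK)^{K-1}.\tag{5}$$

Define, with $j$ ranging over $1,\dots,NK$,

$$\theta_j=\sqrt{\frac{j\ln2+\ln\bigl((NK)^K/\delta\bigr)}{t\varepsilon_t}},\qquad W=\sum_{j:\,\theta_j<1}\ \sum_h\frac{e^{F_{\theta_j}(h)}}{|C(h)|}.$$

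Lemma 1 and (5) give $\mathbb EW\le(NK)^K$. By Markov's inequality, $W\le(NK)^K/\delta$ with probability greater than $1-\delta$. We work on this event, which does not involve $\rho$.

Given a policy $\rho$, let $j$ be the integer with $NI_\rho<j\ln2\le NI_\rho+\ln2$. Since $0\le I_\rho\le\ln K<K\ln2$, we have $1\le j\le NK$. Put $\theta=\theta_j$, so that $\theta^2\le x_1(\rho)$. If $\theta\ge1$, then $\phi(x_1(\rho))=1\ge\Delta(\rho)$ and we are done. Otherwise (1), Jensen's inequality, and (5) give

$$\mathbb E_\rho F_\theta(h)=NI_\rho+\mathbb E_\rho\ln\frac{\bar\rho(h)e^{F_\theta(h)}}{\rho(h)}\le NI_\rho+\ln\sum_h\bar\rho(h)e^{F_\theta(h)}\le j\ln2+\ln W\le t\varepsilon_t\theta^2.$$

By the definition of $F_\theta$, and because $0<\ln z\le z-1$,

$$(z-1)\bigl(\Delta(\rho)-\theta\bigr)\le\hat\Delta_t(\rho)\ln z+\theta^2\le(z-1)\hat\Delta_t(\rho)_++\theta^2.$$

Dividing by $z-1=\theta/(1-\theta)$, we conclude that

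$$\Delta(\rho)-\hat\Delta_t(\rho)_+\le\theta+\theta(1-\theta)=\phi(\theta^2)\le\phi\bigl(x_1(\rho)\bigr).\qquad∎$$

## 6 Discussion

The proof accounts for each term of the complexity. The term $NI_\rho$ pays for the change of measure from $\rho$ to $\bar\rho$. The term $K\ln(NK)$ pays for naming $K$ integers, namely $K-1$ action counts and one number of bits. The term $\ln(2/\delta)$ pays for rounding and for Markov's inequality. The constants $c$, $m_t$, and $e-2$ came from the earlier method and are not needed. Neither is the two-sided deviation bound that served as an intermediate step in the original proof, and we have not reproved it.

The example shows that the dependence on $t\varepsilon_t$ cannot be improved as long as the earlier rounds may be played by arbitrary policies bounded below by $\varepsilon_t$. A faster rate for the algorithm of Seldin et al. (2011) would have to use more about how that algorithm collects its data.
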